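# Nearly Tight Lower Bounds for Guess and Prune in the Two-stage Robust Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far the 3.39-approximation of Golovin, Goyal, Polishchuk, Ravi and Sysikaski for the two-stage robust shortest path problem can be improved. Their algorithm buys a tree through the root. It loses a factor $\beta>2$ in the second stage and a factor $\gamma\beta/(\beta-2)$ in the first, where $\gamma$ is the approximation factor for Steiner tree.

We show that this trade-off is essentially forced for $2<\beta<3$. Under the Unique Games Conjecture (UGC), no polynomial-time algorithm that buys a tree through the root has a first-stage factor below $\beta/(\beta-2)$. We match this bound up to an additive term that is below 0.41 and vanishes exponentially as $\beta\to2$. For algorithms with an arbitrary first stage, a factor below $\beta/(\beta-2)-1$ is impossible unless P = NP.

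For the total cost, we prove under UGC a lower bound of 2.47 for all polynomial-time algorithms, and of 2.52 for those that buy a tree through the root. Our upper bound gives a 3.16-approximation. All lower bounds hold with a uniform inflation factor.

## 1 Introduction

In this paper, we prove lower bounds for connecting an uncertain terminal to a root in two stages. Edges are cheap before the terminal is revealed and expensive afterwards, and a plan is judged by its worst scenario.

Golovin et al. [8] approach this problem by *guess and prune*. They guess the optimal second-stage cost, keep a set of terminals that are far apart at the corresponding scale, and buy a Steiner tree on that set. The resulting ratio is $\gamma+2$, which would be 3 even if Steiner trees could be computed exactly. Yet the only hardness they note is inherited from Steiner tree. This leaves open whether the rest of the loss belongs to the method or to the problem. We show that most of it belongs to the problem.

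### 1.1 Model and Notations

We are given a connected undirected graph $G=(V,E)$ with costs $c:E\to\mathbb{Q}_{\ge0}$, a root $r$, and terminals $t_i$ with inflation factors $\sigma_i>0$. Let $\mathsf{SP}$ denote distance in $G$. For a first-stage solution $F\subseteq E$, let $\mathrm{dist}_F(v)$ be the distance from $v$ to $r$ when the edges of $F$ are free.

**Robust shortest path problem.** Find $F$ minimizing
$$c(F)+C(F),\qquad\text{where } C(F)=\max_i\ \sigma_i\cdot \mathrm{dist}_F(t_i).$$

**Stage-wise guarantees.** An *$(a,\beta)$-algorithm* receives an instance and a bound $C\ge0$. In polynomial time it returns $F$ with
$$C(F)\le\beta C\qquad\text{and}\qquad c(F)\le a\cdot\min\{c(F^*): C(F^*)\le C\}.$$
A *tree algorithm* is one whose output $F$ is always a tree containing $r$. For $\beta>2$ we write
$$A=A(\beta)=\frac{\beta}{\beta-2}.$$
The proofs of Lemmas 4.1 and 4.2 of [8], with $\alpha=\beta/2$, give a $(\gamma A,\beta)$ tree algorithm.

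"Under UGC" means that we assume Khot's Unique Games Conjecture [11] and P ≠ NP. A recent preprint [14] announces a proof of the conjecture. We do not rely on it, and we mark each result that needs the conjecture.

### 1.2 Our Contributions

1. **The trade-off for tree algorithms.** Under UGC, for every $2<\beta<3$, there is no $(a,\beta)$ tree algorithm with $a<A$ (Theorem 3.3). This is exactly the curve of [8] with $\gamma$ replaced by 1. In particular, no tree algorithm is within a factor below 3 in both stages.

2. **The trade-off for all algorithms.** Unless P = NP, for every $2<\beta<3$, there is no $(a,\beta)$-algorithm with $a<A-1$ (Theorem 3.3). In particular, none is within a factor below $1+\sqrt3\approx2.73$ in both stages.

3. **The total cost.** Under UGC, the problem cannot be approximated within any factor below $576/233>2.47$. For tree algorithms the bound is $3/(2-2\ln\frac32)>2.52$ (Theorem 4.2).

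4. **A nearly matching algorithm.** For $2<\beta\le3$ and $\varepsilon>0$, guess and prune with a different Steiner tree subroutine has first-stage factor $A+Ae^{-(A+1)/2}+\varepsilon$, for arbitrary inflation factors. It also gives a 3.16-approximation (Corollary 5.3).

For example, at $\beta=2.2$ the best first-stage factor of a tree algorithm lies, under UGC, between 11 and 11.03. The bound from [8] is about 15.3.

Our instances conceal the optimal first stage among many copies of a star. An algorithm that cannot find the right copies has to buy edges all the way to terminals. The main difficulty is to make it pay for the edges of the stars *as well*. For this we construct a covering problem in which each demand involves only two groups of sites, although no constant number of sites per group suffices to meet all demands.

### 1.3 Related Work

Dhamdhere et al. [5] introduced the demand-robust model and gave a 30-approximation that covers our problem. Golovin, Goyal and Ravi [9] obtained 7.1. The ratio $\gamma+2$ appears in [15, 8], and equals 3.39 with the Steiner tree algorithm of Byrka et al. [3].

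The problem inherits the $96/95$ hardness of Steiner tree [4]. A bound of 2 can be read off the usual root–set–element reduction from set cover. We know of no larger published bound. Our lower bounds also apply to the robust Steiner tree problems of [5] and [10], which contain our instances.

Marathe, Ravi and Sundaram [13] study the closely related problem of finding a cheap tree that passes within a prescribed distance of every vertex. In our notation they obtain $(2A,\beta)$. Their set-cover hardness does not reach the range $\beta>2$, where constant factors are possible.

Our Unique Games reduction follows the long-code constructions of Khot and Regev [12] and of Dinur, Mossel and Regev [7]. Anand and Lee [1] use hypergraphs with small edges to limit the benefit of opening $k$-median centers at clients. Small width plays a similar role here. Our upper bound combines the pruning rule of [8] with the loss-contracting algorithm of Robins and Zelikovsky [16].

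**Outline.** Section 2 constructs the covering instances. Section 3 turns them into networks and proves the stage-wise lower bounds. Section 4 treats the total cost, and Section 5 gives the algorithm.

## 2 Hard Covering Instances

**Definition 1** A *cover system of width $m$* consists of a finite set of *sites* partitioned into *groups*, a number $k>0$, and a family of *demands*. Each demand is a nonempty set of sites that meets at most $m$ groups. For $K\ge1$ and $0<\eta<1$, the *$(K,\eta)$-gap problem* is to distinguish the following cases.

- **Yes:** some set of at most $(1+\eta)k$ sites meets every demand.
- **No:** for every set $O$ of at most $Kk$ sites and every set $M$ of at most $(1-\eta)mk$ groups, some demand is disjoint from $O$ and from all groups in $M$.

### 2.1 Special Case: Groups Are Single Sites

If the width may be large, hypergraph vertex cover gives what we need.

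**Lemma 2.1** *For all $K,\eta$ there is an $m$ for which the $(K,\eta)$-gap problem of width $m$ is NP-hard.*

*Proof* Dinur et al. [6] prove the following for all $m\ge3$ and $\varepsilon>0$. It is NP-hard to distinguish $m$-uniform hypergraphs on $n$ vertices that have a vertex cover of size at most $(\frac1{m-1}+\varepsilon)n$ from those with none of size at most $(1-\varepsilon)n$. (Their vertex weights are removed by duplicating vertices.)

Take the vertices as sites, each in its own group, and the hyperedges as demands. Choose $m\ge 1+2K/\eta$, $\varepsilon=\eta/(2m)$ and $k=n/m$. In the first case the cover has size at most $(1+\eta)k$. In the second case, $O$ and $M$ together contain at most $(K/m+1-\eta)n\le(1-\varepsilon)n$ vertices, so they miss a hyperedge. □

### 2.2 Width Two

We use two published results. The first is a strong form of UGC. An instance has variables $U$, an alphabet $[R]$, and constraints $(u,v,\pi)$ with $\pi$ a permutation of $[R]$. An assignment $\phi:U\to[R]$ satisfies such a constraint if $\pi(\phi(u))=\phi(v)$.

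**Fact A** (Khot and Regev [12]) *Assume UGC. For all $\zeta,\theta>0$ and $t\in\mathbb N$ there is an $R$ for which the following cases are NP-hard to distinguish.*

- *Some assignment satisfies all constraints inside a set $U_0\subseteq U$ with $|U_0|\ge(1-\zeta)|U|$.*
- *For every $U'\subseteq U$ with $|U'|\ge\theta|U|$ and all lists $J_u\subseteq[R]$ of size at most $t$, some constraint $(u,v,\pi)$ inside $U'$ has $\pi(J_u)\cap J_v=\emptyset$.*

The second concerns functions $f:\Omega^R\to[0,1]$, where $\Omega$ is finite and carries the uniform measure. Let $I_i^{\le h}(f)$ be the degree-$h$ influence of coordinate $i$. These influences satisfy $\sum_i I_i^{\le h}(f)\le h$.

**Fact B** (Dinur, Mossel and Regev [7], a consequence of Theorem 3.1) *Let $T$ be a symmetric Markov operator on $\Omega$ in which all eigenvalues but one have absolute value less than 1. For every $\theta>0$ there are $\tau>0$ and $h$, independent of $R$, with the following property. If $f,g:\Omega^R\to[0,1]$ have means at least $\theta$, and $\min(I_i^{\le h}(f),I_i^{\le h}(g))<\tau$ for all $i$, then $\langle f,T^{\otimes R}g\rangle>0$.*

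**Lemma 2.2** *Assume UGC. For all $K,\eta$, the $(K,\eta)$-gap problem of width 2 is NP-hard.*

*Proof* **Parameters.** Let $L=\lceil K/\eta\rceil$ and $q=\lceil2(L+1)/\eta\rceil$. Put $\Omega=[2q]$ and $\Lambda=[q+L+1]\subseteq\Omega$, and set
$$\zeta=\frac{\eta}{4(L+1)},\qquad \theta=\frac{\eta}{4\binom{|\Lambda|}{L}}.$$
For an $L$-element set $B\subseteq\Lambda$, the set $\Lambda\setminus B$ has $q+1$ elements, and its complement in $\Omega$ has $q-1$. Define a symmetric matrix on $\Omega$ by
$$T_B(\lambda,\lambda')=\begin{cases}2/(q+1)^2&\text{if both of }\lambda,\lambda'\text{ lie in }\Lambda\setminus B,\\ 1/(q+1)&\text{if exactly one does},\\ 0&\text{if neither does.}\end{cases}$$
Its rows sum to 1, its rank is 2, and its trace is $2/(q+1)$. Its nonzero eigenvalues are therefore $1$ and $-(q-1)/(q+1)$.

The matrices $T_B$ differ only by a permutation of $\Omega$, so Fact B gives one pair $\tau,h$ for all of them. Take an instance from Fact A with parameters $\zeta$, $\theta$ and $t=\lceil h/\tau\rceil$.

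**Construction.** For each $(u,x)\in U\times\Omega^R$, create a group with sites $(u,x,\lambda)$, $\lambda\in\Lambda$. Let $n$ be the number of groups, and let $k=n/2$.

Consider any constraint $(u,v,\pi)$, any $L$-element set $B\subseteq\Lambda$, and any $x,y\in\Omega^R$ such that
$$x_i\in\Lambda\setminus B\quad\text{or}\quad y_{\pi(i)}\in\Lambda\setminus B\qquad\text{for every }i\in[R].\tag{2.1}$$
For each such choice, create the demand
$$\{(u,x,\lambda),\ (v,y,\lambda)\ :\ \lambda\in\Lambda\setminus B\}.\tag{2.2}$$
The system has width 2 and polynomial size.

**Yes case.** Let $\phi$ satisfy all constraints inside $U_0$. For $u\in U_0$, select the site $(u,x,x_{\phi(u)})$ whenever $x_{\phi(u)}\in\Lambda$. For $u\notin U_0$, select $L+1$ sites of every group $(u,x)$. The number of selected sites is at most
$$n\cdot\frac{q+L+1}{2q}+\zeta n(L+1)\le(1+\eta)k.$$
Consider a demand (2.2). If $u$ or $v$ lies outside $U_0$, the demand is met because $|B|=L$. Otherwise it is met by (2.1) with $i=\phi(u)$.

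**No case.** Let $|O|\le Kn/2$ and $|M|\le(1-\eta)n$. At most $Kn/(2L)\le\eta n/2$ groups contain more than $L$ sites of $O$. So at least $\eta n/2$ groups lie outside $M$ and contain at most $L$ sites of $O$.

To each of these groups, assign an $L$-element subset of $\Lambda$ that includes the last coordinates of its sites in $O$. Some set $B$ is assigned to at least $2\theta n$ groups. Let $f_u(x)=1$ if $(u,x)$ is assigned $B$, and $f_u(x)=0$ otherwise. By averaging, the set $U'=\{u:\mathbb E f_u\ge\theta\}$ has size at least $\theta|U|$.

The lists $J_u=\{i:I_i^{\le h}(f_u)\ge\tau\}$ have size at most $t$. Hence some constraint $(u,v,\pi)$ inside $U'$ has $\pi(J_u)\cap J_v=\emptyset$. Define $g(z)=f_v(y)$, where $y_{\pi(i)}=z_i$. Then Fact B applies to $f_u$ and $g$, and gives $\langle f_u,T_B^{\otimes R}g\rangle>0$.

Consequently there are $x,y$ with $f_u(x)=f_v(y)=1$ and $T_B(x_i,y_{\pi(i)})>0$ for all $i$. They satisfy (2.1). The corresponding demand (2.2) avoids both $O$ and the groups in $M$. □

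## 3 Lower Bounds for the Stage-wise Trade-off

Fix a cover system, a rational $\ell\in(0,\frac12]$ and an integer $d\ge1$. Figure 1 defines a graph from these data.

> **The block $G(\ell,d)$**
>
> *Vertices.*
> - The root $r$.
> - For each site $s$, a *hub* $h_s$ and *ports* $p_{s,1},\dots,p_{s,d}$.
> - For each demand $D$, *terminals* $t_{D,1},\dots,t_{D,d}$.
>
> *Edges belonging to site $s$.*
> 1. A *root edge* $rh_s$ of cost 2.
> 2. A *stem* $h_sp_{s,j}$ of cost $\ell$, for each $j\in[d]$.
> 3. A *leg* $p_{s,j}t_{D,j}$ of cost 1, for each $j\in[d]$ and each demand $D\ni s$.

**Fig. 1** The network built from a cover system. The ports, terminals, stems and legs with index $j$ form *layer $j$*.

**Lemma 3.1** *In the Yes case, there is a tree $F$ containing $r$ with $c(F)\le(1+\eta)k(2+d\ell)$ and $\mathrm{dist}_F(t)\le1$ for every terminal $t$.*

*Proof* Buy the root edge and all stems of every site in the cover. Each terminal then has a leg to a port of the tree. □

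In the No case, a solution must reach about $k$ terminals in every layer. When the width is 2, these terminals gain nothing by sharing stems.

**Lemma 3.2** *Consider the No case, and let $\delta<2\ell$ be a real number. Suppose that $c(F)\le Kk\ell$ and that $\mathrm{dist}_F(t)\le2+\delta$ for every terminal $t$. Then $\delta\ge0$, and the following hold.*

*(i) $c(F)\ge(1-\eta)kd$.*

*(ii) Suppose also that the width is 2, and that either $\delta<\ell$ or $F$ is a tree containing $r$. Then $c(F)\ge(1-\eta)kd(1+\ell)$.*

*Proof* Note that $\delta<1$. Let $O$ be the set of sites to which some edge of $F$ belongs. Each edge belongs to one site and costs at least $\ell$, so $|O|\le Kk$. Call a terminal $t$ an *anchor* if $\mathrm{dist}_F(t)\le\delta$.

Let $D$ be a demand disjoint from $O$, and follow a simple path from $t_{D,j}$ to $r$ that attains $\mathrm{dist}_F(t_{D,j})$. It starts with a leg to a port $p_{s,j}$ with $s\in D$. No edge belonging to $s$ is in $F$.

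Suppose the path continues to $h_s$. It must then use the root edge, or another stem followed by a leg. Its length is at least $3+\ell$ in the first case and at least $2+2\ell$ in the second. Both exceed $2+\delta$.

The second edge is therefore a leg to some $t_{D',j}$ with $s\in D'$, and this terminal is an anchor. We have shown:
$$\text{every demand disjoint from }O\text{ meets the demand of an anchor in each layer.}\tag{3.1}$$
In the No case such a demand exists. Hence anchors exist and $\delta\ge0$.

Let $M_j$ be the set of groups met by the demands of the anchors in layer $j$. By (3.1), no demand avoids both $O$ and $M_j$. Therefore
$$|M_j|>(1-\eta)mk.\tag{3.2}$$

(i) By (3.2), each layer has more than $(1-\eta)k$ anchors. Since $\delta<1$, every anchor is incident to a leg in $F$, and these legs are distinct.

(ii) We first check that every anchor is joined to $r$ by a path in $F$. If $\delta<\ell$, this holds because each edge costs at least $\ell$. If $F$ is a tree containing $r$, it holds because the anchor is incident to an edge of $F$.

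Now consider the graph formed by the legs of $F$ in layer $j$. Take a component that contains an anchor, and let $b\ge1$ be its number of terminals. The component has at least $b$ legs. The stem of one of its ports is also in $F$, since a path can leave the layer only along a stem.

By connectivity, the $b$ demands of the component can be ordered so that each after the first shares a site with an earlier one. Each demand meets at most two groups, so together they meet at most $b+1$ groups. The legs and the stem cost at least
$$b+\ell=\frac{1+\ell}{2}(b+1)+\frac{(1-\ell)(b-1)}2\ \ge\ \frac{1+\ell}{2}(b+1).$$
Different components use different legs and stems. So $F$ spends at least $\frac{1+\ell}2|M_j|$ in layer $j$. By (3.2) this is at least $(1-\eta)k(1+\ell)$. Summing over the layers completes the proof. □

**Theorem 3.3** *Let $2<\beta<3$. The following hold even with a uniform inflation factor.*

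*(i) Unless P = NP, there is no $(a,\beta)$-algorithm with $a<\frac{2}{\beta-2}=A-1$.*

*(ii) Under UGC, there is no $(a,\beta)$ tree algorithm with $a<\frac{\beta}{\beta-2}=A$.*

*Proof* Put $\delta=\beta-2$. Let $w=1$ in part (i) and $w=1+\ell$ in part (ii). As $\ell$ decreases to $\delta/2$, the ratio $w/\ell$ tends to the stated bound. We can therefore fix a rational $\ell\in(\delta/2,\frac12]$, then a large $d$ and a small $\eta$, such that
$$a(1+\eta)(2+d\ell)<(1-\eta)dw.\tag{3.3}$$
Let $K=2d/\ell$. Take a cover system from Lemma 2.1 in part (i), and from Lemma 2.2 in part (ii). Run the algorithm on $G(\ell,d)$ with any common inflation factor $\sigma$ and with $C=\sigma$. Its output $F$ has $\mathrm{dist}_F(t)\le2+\delta$ for all terminals.

In the Yes case, Lemma 3.1 gives $c(F)\le a(1+\eta)k(2+d\ell)$. In the No case, either $c(F)>Kk\ell=2kd$ or Lemma 3.2 applies. Either way, $c(F)\ge(1-\eta)kdw$. By (3.3), the value $c(F)$ distinguishes the two cases. □

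**Corollary 3.4** *Unless P = NP, there is no $(\rho,\rho)$-algorithm with $\rho<1+\sqrt3$. Under UGC, there is no $(\rho,\rho)$ tree algorithm with $\rho<3$.*

*Proof* By increasing $\rho$ we may assume $\rho>2$. Then $\rho<2/(\rho-2)$ for $\rho<1+\sqrt3$, and $\rho<\rho/(\rho-2)$ for $\rho<3$. □

## 4 Lower Bounds for the Total Cost

An approximation algorithm may do badly in one stage and compensate in the other, so Theorem 3.3 does not directly bound its ratio. We combine blocks with many stem lengths. Their sizes are chosen so that any saving in the second stage is paid back in the first.

We treat three settings together. In each, Lemma 3.2 bounds the cost inside a block from below by $(1-\eta)kd\cdot w(\ell,\delta)$, with $w$ as in the table. Each $w$ is nondecreasing in $\ell$. The last column gives a density of stem lengths on $(0,\frac12]$.

| Setting | $w(\ell,\delta)$ | $\nu(\ell)$ |
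|---|---|---|
| (i) any width, any $F$ | $\mathbf 1[\delta<2\ell]$ | $2$ |
| (ii) width 2, any $F$ | $\mathbf 1[\delta<2\ell]+\ell\cdot\mathbf 1[\delta<\ell]$ | $2-8\ell$ on $(\frac18,\frac14]$, and $2$ elsewhere |
| (iii) width 2, $F$ a tree containing $r$ | $(1+\ell)\cdot\mathbf 1[\delta<2\ell]$ | $2/(1+\ell)$ |

**Lemma 4.1** *In each setting, $\int_0^{1/2}w(\ell,\delta)\nu(\ell)\,d\ell\ge1-\delta$ for all $\delta\in[0,1]$. The quantity $\mu=\int_0^{1/2}\ell\,\nu(\ell)\,d\ell$ equals $\frac14$, $\frac{41}{192}$ and $1-2\ln\frac32$, respectively.*

*Proof* In settings (i) and (iii), the first integral is $\int_{\delta/2}^{1/2}2\,d\ell=1-\delta$.

In setting (ii), call this integral $\Phi(\delta)$, and extend $\nu$ by zero beyond $\frac12$. The function $\Phi$ is continuous and $\Phi(1)=0$. Apart from finitely many points,
$$-\Phi'(\delta)=\tfrac12\nu(\delta/2)+\delta\,\nu(\delta).$$
The right side equals $1$ on $(\frac12,1)$, equals $(1-2\delta)+2\delta=1$ on $(\frac14,\frac12)$, and is at least 1 on $(0,\frac14)$. Hence $\Phi(\delta)\ge1-\delta$.

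The values of $\mu$ follow by integration. In setting (ii), $\mu=\frac14-\frac83\left(\frac1{64}-\frac1{512}\right)=\frac{41}{192}$. □

**Theorem 4.2** *Even with a uniform inflation factor, the robust shortest path problem has no polynomial-time approximation with a constant ratio below*

*(i) $12/5$, unless P = NP;*

*(ii) $576/233>2.47$, under UGC;*

*(iii) $3/(2-2\ln\frac32)>2.52$, under UGC, if the algorithm is a tree algorithm.*

*Proof* In each setting the stated bound is $3/(1+\mu)$. Fix positive integers $N,Q$ and a small $\eta>0$. For $i\in[N]$, let
$$\ell_i=\frac{i}{2N},\qquad d_i=\left\lceil Q\int_{(i-1)/(2N)}^{i/(2N)}\nu(\ell)\,d\ell\right\rceil .$$
Take a cover system with $K=6NQ$, from Lemma 2.1 in setting (i) and from Lemma 2.2 otherwise. Form disjoint blocks $G(\ell_i,d_i)$ and identify their roots. Give every terminal the inflation factor $\sigma=Qk$.

**Yes case.** Apply Lemma 3.1 in every block. Since $\nu$ has total mass at most 1,
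$$\sum_i(2+d_i\ell_i)\le Q\left(\mu+\frac1{2N}\right)+3N.$$
The second-stage cost is at most $Qk$. The optimum is therefore at most
$$(1+\eta)\,Qk\left(1+\mu+\frac1{2N}+\frac{3N}Q\right).\tag{4.1}$$

**No case.** We claim that every first-stage solution $F$ allowed in the setting has total cost at least $3(1-\eta)Qk$. Write $\max_t\mathrm{dist}_F(t)=2+\delta$. The claim is immediate if $\delta\ge1$ or $c(F)>3Qk$, so assume that neither holds.

Blocks meet only at $r$, so distances to $r$ can be computed within each block. Likewise, a tree containing $r$ restricts to such a tree in each block. Moreover, $c(F)\le3Qk\le Kk\ell_i$ for all $i$. Hence Lemma 3.2 applies to every block with $\delta<2\ell_i$.

Block $N$ has $2\ell_N=1>\delta$, which gives $\delta\ge0$. By the monotonicity of $w$ and Lemma 4.1,
$$c(F)\ge(1-\eta)k\sum_i d_i\,w(\ell_i,\delta)\ge(1-\eta)Qk(1-\delta).$$
Adding the second-stage cost $Qk(2+\delta)$ proves the claim.

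Finally, choose $N$ large, $Q=N^2$ and $\eta$ small. The ratio of $3(1-\eta)Qk$ to (4.1) is then arbitrarily close to $3/(1+\mu)$. □

## 5 A Nearly Matching Algorithm

For tree algorithms, Theorem 3.3 differs from the guarantee of [8] only by the factor $\gamma$. We now remove most of that factor. The point is that the pruning step is wasteful only when disjoint balls around the selected terminals contain almost the whole Steiner tree. Such trees are easy to approximate.

We work in the metric closure and count $r$ as a terminal. We may assume that Steiner vertices have degree at least 3. Splitting a Steiner tree at its terminals gives its *full components*. The tree is *$\kappa$-restricted* if each full component has at most $\kappa$ terminals. Different components may use copies of the same Steiner vertex. The *loss* of the tree is the least cost of a set of its edges that joins each Steiner vertex to a terminal of its own component.

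Let $\mathsf{St}$ and $\mathsf{St}_\kappa$ be the optimal unrestricted and $\kappa$-restricted costs. Let $\mathsf{mst}$ be the cost of a minimum spanning tree on the terminals. Then $\mathsf{St}\le\mathsf{St}_\kappa\le\mathsf{mst}\le2\,\mathsf{St}$. Borchers and Du [2] show that $\mathsf{St}_\kappa\le(1+1/\lfloor\log_2\kappa\rfloor)\,\mathsf{St}$.

**Fact C** (Robins and Zelikovsky [16]) *For fixed $\kappa$, a polynomial-time algorithm finds a Steiner tree of cost at most*
$$\mathsf{St}_\kappa+\mathsf{loss}_\kappa\cdot\ln\left(1+\frac{\mathsf{mst}-\mathsf{St}_\kappa}{\mathsf{loss}_\kappa}\right),$$
*where $\mathsf{loss}_\kappa$ is the loss of an optimal $\kappa$-restricted tree. The second term is read as 0 if the loss is 0.*

> **Algorithm $\mathcal A_\beta$**
>
> *Input:* an instance and a bound $C$.
> 1. Set $\rho_i=\beta C/(2\sigma_i)$ for all $i$, and $S=\emptyset$.
> 2. Scan the terminals by nondecreasing $\rho_i$. Add $t_i$ to $S$ if $\mathsf{SP}(t_i,r)>2\rho_i$ and $\mathsf{SP}(t_i,t_j)>\rho_i+\rho_j$ for all $t_j\in S$.
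> 3. Apply Fact C to $S\cup\{r\}$. Replace the edges by shortest paths in $G$, and return a spanning tree $F$ of their union.

**Fig. 2** The pruning rule of [8], followed by the algorithm of [16].

Let $P=\sum_{t_i\in S}\rho_i$.

**Lemma 5.1** *Let $T$ be a Steiner tree on $S\cup\{r\}$ whose Steiner vertices have degree at least 3. Then $c(T)\ge P$, and the loss of $T$ is at most $2(c(T)-P)$.*

*Proof* Root $T$ at $r$ and regard its edges as line segments. Distances in $T$ are at least those in $G$. So the open balls in $T$ of radius $\rho_i$ around the terminals $t_i\in S$ are disjoint, and none contains another terminal.

Let $a_i$ be the cost of the edge from $t_i$ to its parent. The ball around $t_i$ contains length at least $\rho_i$, along the path to $r$. If $a_i<\rho_i$, the parent is a Steiner vertex. Two further edge-disjoint paths then lead from the parent to terminals outside the ball, so the ball contains length at least $a_i+2(\rho_i-a_i)$. Summing over the balls,
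$$c(T)\ge P+\sum_{t_i\in S}(\rho_i-a_i)^+.\tag{5.1}$$

Now delete the parent edge of every $t_i\in S$. Each Steiner vertex stays joined to its nearest terminal ancestor, which lies in its full component. By (5.1), the loss is at most
$$c(T)-\sum_{t_i\in S} a_i\ \le\ c(T)-P+\sum_{t_i\in S}(\rho_i-a_i)^+\ \le\ 2(c(T)-P).\qquad\square$$

**Theorem 5.2** *For all $\beta>2$, $u>0$ and $\varepsilon>0$, there is a $\kappa$ for which $\mathcal A_\beta$ is an $(a+\varepsilon,\beta)$ tree algorithm, where*
$$a=\max\left\{A\Big(1+\frac1u\Big),\ \ 2\ln u-1+\frac3u\right\}.$$

*Proof* A terminal $t_i\notin S$ is within $2\rho_i$ of $r$, or within $\rho_i+\rho_j\le2\rho_i$ of an earlier $t_j\in S$. Thus $C(F)\le\beta C$.

Let $F^*$ satisfy $C(F^*)\le C$. Adding to $F^*$ the second-stage paths of the terminals in $S$ connects $S\cup\{r\}$. Hence
$$\mathsf{St}\le c(F^*)+\frac2\beta P.$$
Lemma 5.1 gives $P\le\mathsf{St}$, and $1-2/\beta=1/A$. It follows that $\mathsf{St}\le A\,c(F^*)$.

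Write $\mathsf{St}_\kappa=P+x$ with $x\ge0$, and let $\xi=1/\lfloor\log_2\kappa\rfloor$. Then
$$\frac PA+x=\mathsf{St}_\kappa-\frac2\beta P\le c(F^*)+\xi\,\mathsf{St}\le(1+\xi A)\,c(F^*).\tag{5.2}$$

By Lemma 5.1, $\mathsf{loss}_\kappa\le2x$. Also $\mathsf{mst}-\mathsf{St}_\kappa\le P+x$. The function $y\ln(1+z/y)$ is nondecreasing in both $y$ and $z$. So for $x>0$, Fact C and the inequality $\ln z\le\ln u+z/u-1$ give
$$\begin{aligned}c(F)&\le P+x+2x\ln\frac{P+3x}{2x}\\ &\le\Big(1+\frac1u\Big)P+\Big(2\ln u-1+\frac3u\Big)x\ \le\ a\Big(\frac PA+x\Big).\end{aligned}$$
For $x=0$, Fact C gives $c(F)\le P$, so the final bound holds as well. Apply (5.2) with $\kappa$ large enough. □

**Corollary 5.3** *For $2<\beta\le3$ and $\varepsilon>0$, there is an $(A+Ae^{-(A+1)/2}+\varepsilon,\ \beta)$ tree algorithm. There is also a $(3.16,3.16)$ tree algorithm, and a 3.16-approximation for the robust shortest path problem.*

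*Proof* For the first claim, take $u=e^{(A+1)/2}$. The two terms in Theorem 5.2 become $A+A/u$ and $A+3/u$, and $A\ge3$. The excess $A/u$ is at most $3e^{-2}<0.41$.

For the other claims, take $\beta=3.159$ and $u=6.3$. Both terms are then less than 3.159. To approximate the total cost, run the algorithm with $C=0$ and with a geometric sequence of bounds of ratio $1.0001$. The sequence starts at $\min_i\sigma_i$ times the least positive edge cost and ends once it exceeds $\max_i\sigma_i\cdot c(E)$. One of these bounds lies between the second-stage cost of an optimal solution and $1.0001$ times that cost. Return the best solution found. □

## 6 Conclusions

Under UGC, for $2<\beta<3$, the expression $\beta/(\beta-2)$ in the analysis of guess and prune is a limit on every polynomial-time tree algorithm. It can be attained up to an additive term that vanishes exponentially as $\beta\to2$. Allowing an arbitrary first stage lowers our bound by exactly 1, and that version needs only P ≠ NP.

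Some gaps remain. Under UGC, the best factor that a tree algorithm can guarantee in both stages lies in $[3,3.16]$, and the best approximation ratio for the total cost lies in $[2.47,3.16]$. Our two trade-off bounds differ because a disconnected first stage can buy a leg and leave the adjacent stem to the second stage. We do not know whether an algorithm can obtain this saving on all instances. Our reductions require every terminal to be served, so they give no bound for the stochastic version. They also do not address the min-cut problems of [8].

## References

1. A. Anand and E. Lee. Separating $k$-median from the supplier version. arXiv:2401.13819, 2024.
2. A. Borchers and D.-Z. Du. The $k$-Steiner ratio in graphs. *SIAM Journal on Computing*, 26(3), 1997.
3. J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità. An improved LP-based approximation for Steiner tree. In *STOC*, 2010.
4. M. Chlebík and J. Chlebíková. The Steiner tree problem on graphs: Inapproximability results. *Theoretical Computer Science*, 406(3), 2008.
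5. K. Dhamdhere, V. Goyal, R. Ravi, and M. Singh. How to pay, come what may: Approximation algorithms for demand-robust covering problems. In *FOCS*, 2005.
6. I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34(5), 2005.
7. I. Dinur, E. Mossel, and O. Regev. Conditional hardness for approximate coloring. *SIAM Journal on Computing*, 39(3), 2009. arXiv:cs/0504062.
8. D. Golovin, V. Goyal, V. Polishchuk, R. Ravi, and M. Sysikaski. Improved approximations for two-stage min-cut and shortest path problems under uncertainty. *Mathematical Programming*, 149:167–194, 2015.
9. D. Golovin, V. Goyal, and R. Ravi. Pay today for a rainy day: Improved approximation algorithms for demand-robust min-cut and shortest path problems. In *STACS*, 2006.
10. R. Khandekar, G. Kortsarz, V. Mirrokni, and M. Salavatipour. Two-stage robust network design with exponential scenarios. In *ESA*, 2008.
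11. S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.
12. S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences*, 74(3), 2008.
13. M. V. Marathe, R. Ravi, and R. Sundaram. Service-constrained network design problems. In *SWAT*, LNCS 1097, 1996.
14. OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.
15. V. Polishchuk and M. Sysikaski. Improved approximations for robust mincut and shortest path. arXiv:1010.2885, 2010.
16. G. Robins and A. Zelikovsky. Tighter bounds for graph Steiner tree approximation. *SIAM Journal on Discrete Mathematics*, 19(1), 2005.
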